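# Entropic Flow Transport and Its p-Laplace Counterpart: Selection of Potentials and a Dimension Threshold for Separated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic optimal flow transport is computed through node potentials, which are also the gradient of its cost with respect to the supplies. Its classical continuum counterpart is the equation $-\Delta_p u_p=f$ with $p\to\infty$. Subsequences of $u_p$ tend to Kantorovich potentials, but these are not unique, and convergence of the whole family was known only in special cases. We study this selection problem for the $p$-Laplace equation, with Dirichlet conditions on bounded open sets or no-flux conditions on convex ones. We also study it for entropic flow transport on refining geometric graphs with equal arc costs and sufficiently small regularization.

When supply and demand have disjoint supports, the answer depends on the dimension. The potentials converge for all such measures if $d\le3$, and they can diverge for smooth densities in every dimension $d\ge4$. If the supports may meet along two line segments, smooth counterexamples exist for every $d\ge2$. In all dimensions, convergence holds for finitely many atoms, and for continuous densities whose nonzero set has finitely many components. In each convergent case above, both regularizations select the same potential, which we characterize by a minimality property on balanced cuts.

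## 1 Introduction

Entropic regularization turns optimal transport into matrix scaling (Cuturi, 2013). Shi et al. (2025) carried this idea to general graphs by imposing flow balance at the nodes, and called the result entropic Optimal Flow Transport (OFT). Their algorithm updates a scaling vector whose logarithm is, up to a factor, a node potential. This potential gives the prices in the network. It is also the gradient that is propagated when the transport cost serves as a loss.

The regularized problem stands in for the unregularized one, whose potentials are usually far from unique. For example, groups of nodes that exchange no net mass may be able to shift their prices independently. This raises a question: **does the regularization select a potential as it is removed and the graph is refined?**

The continuum version of the question is much older. Following Bhattacharya et al. (1989), Evans & Gangbo (1999) constructed Kantorovich potentials as subsequential limits of solutions of $-\Delta_pu_p=f$. Ishii & Loreti (2005) proved convergence of the whole family in several cases. To our knowledge, the question has remained open for general sign-changing $f$, even smooth $f$.

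There are two difficulties. First, the undetermined constants are set by exponentially small fluxes, which the limiting transport problem does not see. Second, an arbitrarily small addition to $f$ can eventually dominate those fluxes. We address the first with a comparison principle and use the second to build counterexamples. The contributions are:

- **A selection principle.** Every cluster point is *absolutely minimal* on cuts that carry no net supply. Two such potentials coincide unless their difference maps the support of the data onto a nondegenerate interval.
- **Convergence.** The whole family converges if $d\le3$ and the supports of supply and demand meet in a set of zero length. It also converges in any dimension under a condition on the components of the support (Theorem 1).
- **Divergence.** There are $C_c^\infty$ counterexamples for every $d\ge2$, and ones with disjoint supports for every $d\ge4$ (Theorem 2). Thus neither the dimension bound nor the zero-length condition can be dropped.

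## 2 Related Works and Background

**Entropic Flow Transport.** Take a connected graph with both orientations of every edge, arc costs $D_{ij}$, and supplies $\mathbf s$ of sum zero. Entropic OFT is the problem

$$\min_{\mathbf P\ge0}\ \sum_{ij}\big[D_{ij}P_{ij}+\epsilon P_{ij}(\log P_{ij}-1)\big]\quad\text{s.t.}\quad \mathbf P\mathbf 1-\mathbf P^\top\mathbf 1=\mathbf s,\tag{1}$$

where $\mathbf P$ is supported on the arcs. The fixed virtual self-flows of Shi et al. (2025) add only a constant to the objective, so we omit them. Convex duality gives the solution in scaling form.

**Proposition 1** (Solution form; cf. Shi et al., 2025). *The solution of Eq. 1 is $P_{ij}=e^{(\varphi_i-\varphi_j-D_{ij})/\epsilon}$, where $\varphi$ is the minimizer, unique up to a constant, of*

$$\epsilon\sum_{ij}e^{(\varphi_i-\varphi_j-D_{ij})/\epsilon}-\langle\varphi,\mathbf s\rangle.\tag{2}$$

On a fixed graph, the normalized $\varphi$ converges as $\epsilon\to0$ by the theory of exponential penalties (Cominetti & San Martín, 1994). That result is not uniform in the graph. Peyré (2026) bounds the complexity of approximating the optimal value by a flow-Sinkhorn iteration.

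**The $p$-Laplace Approximation.** Bhattacharya et al. (1989) treated data of one sign. The convergence results of Ishii & Loreti (2005), for continuous data, cover dimension one, radial problems, the absence of what they call a balanced family, and two cases with vanishing integral. Their paper is the closest earlier work.

**Absolute Minimizers.** Our selection principle extends the absolutely minimizing Lipschitz extensions of Aronsson (1967), whose uniqueness is due to Jensen (1993). Here the values on the support of $f$ are not prescribed, so Jensen's theorem does not suffice. We use comparison with cones (Crandall et al., 2001). We also adapt the maxima over balls and the extremal-point argument of Armstrong & Smart (2010), which are related to tug-of-war (Peres et al., 2009).

**Sard-Type Phenomena.** Whitney (1935) constructed functions that are nonconstant on an arc of critical points, and Ferry (1976) proved a lemma limiting such behavior. Similar tools govern the quotient Aubry set (Mather, 2004; Fathi et al., 2009), and we borrow their use from that setting. Alternating features at separated scales is a known route to nonconvergence at zero temperature (Chazottes & Hochman, 2010).

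## 3 Methodology

### 3.1 Two Regularizations of Flow Transport

**Formulation.** Let $X\subset\mathbb R^d$ be compact and convex with nonempty interior. Let $\Gamma\subset X$ be nonempty and compact, and let $f=f^+-f^-$ be a finite signed measure on $X$ with $f(X)=0$. Put
$$S^\pm=\operatorname{supp}f^\pm,\qquad S=S^+\cup S^-\cup\Gamma.$$
A *Kantorovich potential* maximizes $\int u\,df$ among 1-Lipschitz functions that vanish on $\Gamma$.

If $\Gamma$ is a point, it only fixes the additive constant, and we have the no-flux problem. For the Dirichlet problem on a bounded open set $\Omega$, take a ball $X$ containing $\overline\Omega$ and $\Gamma=X\setminus\Omega$. The condition $f(X)=0$ is then no restriction, since adding an atom on $\Gamma$ changes nothing.

**Scheme (P).** For $p\ge d+1$, let $u_p$ minimize
$$\frac1p\int_X|\nabla u|^p-\int u\,df\quad\text{over } u\in W^{1,p}\text{ with }u|_\Gamma=0.$$

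**Scheme (E).** Here $\Gamma$ is a point. Let $V_n\subset X$ be finite and $\delta_n$-dense. Join distinct nodes at distance at most $r_n$ by arcs of cost $r_n$. Let $\Pi_n$ be a Borel nearest-node map, and let $\mathbf s$ be the image of $f$ under $\Pi_n$. We call the sequence *admissible* if

$$r_n\to0,\qquad \delta_n/r_n\to0,\qquad \epsilon_n\log|V_n|/r_n\to0.\tag{3}$$

The graphs are then connected for large $n$. Let $\varphi$ minimize Eq. 2 with $\epsilon=\epsilon_n$, and set $u_n=\varphi\circ\Pi_n$, normalized to vanish on $\Gamma$.

### 3.2 Selection of a Potential

**Absolute Minimality.** Write $B_r(x)$ for the closed ball in $X$. For Lipschitz $u$, let
$$Lu(x)=\lim_{r\to0}\operatorname{Lip}(u;B_r(x)).$$
This function is upper semicontinuous. Its supremum on a relatively open set equals the essential supremum of $|\nabla u|$ there.

Call $t$ a *free level* of a continuous function $w$ if:

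- $t\notin w(S)$;
- $\Gamma$ is contained in $\{w<t\}$ or in $\{w>t\}$;
- $f(\{w>t\})=0$.

A free level is thus a cut across which no net mass has to pass. Freeness persists under small changes of $t$ and small uniform changes of $w$.

A Lipschitz function $u$ is *absolutely minimal* for $(X,\Gamma,f)$ if

$$\max_{\{u-g=t\}}Lu\ \le\ \max_{\{u-g=t\}}Lg\tag{4}$$

for every Lipschitz $g$ and every free level $t$ of $u-g$. A maximum over the empty set is zero. The property is preserved by adding a constant to $u$, and by replacing $(u,f)$ with $(-u,-f)$.

**Proposition 2.** *In scheme (P), and in scheme (E) along an admissible sequence, every sequence of potentials with index tending to infinity has a uniformly convergent subsequence. Every such limit is an absolutely minimal Kantorovich potential.*

The proof is in Appendix A.

**Comparison Across a Cut.** The next result drives both convergence and divergence. Its basic case is $X'=N=X$, $g=v$ and $\lambda=0$. It then says that two absolutely minimal functions are flat on every free level of their difference. The general case allows $v$ to be modified where its slope is small.

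**Proposition 3.** *Let $u$ be absolutely minimal for $(X,\Gamma,f)$, and let $v$ be absolutely minimal for $(X',\Gamma',f')$, where $S'\subset X\subset X'$. Let $g$ be Lipschitz on $X$ and put $w=u-g$. Let $I$ be an open interval of levels of $w$ that are free for both data sets, and put $Z=w^{-1}(I)$.*

*Let $\lambda\ge0$, and let $N$ be a compact subset of the interior of $X$ relative to $X'$. Suppose that*
$$g=v\text{ near }N,\qquad Lv<\lambda\text{ on }X'\setminus N,\qquad Lg<\lambda\text{ on }Z\setminus N.$$
*Then $\max(Lu,Lg)\le\lambda$ on $Z$.*

The proof is in Appendix B.

**Convergence of the Whole Family.** Let $\mathcal H^1$ denote one-dimensional Hausdorff measure.

**Theorem 1.** *Any two absolutely minimal Kantorovich potentials satisfy $(u-v)(S)=(u-v)(X)$. There is exactly one such potential under either of the following conditions.*

*(a) The set $S\setminus\Gamma$ is covered by an $\mathcal H^1$-null set and the closures of countably many connected open sets, on each of which the absolutely continuous part of $f$ has nonzero density almost everywhere.*

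*(b) $d\le3$ and $\mathcal H^1(S^+\cap S^-)=0$.*

*In these cases $u_p$ converges uniformly to that potential. If $\Gamma$ is a point, so does $u_n$ along every admissible sequence.*

The proof is in Appendix C. Condition (a) covers finitely many atoms, and continuous densities for which $\{f\ne0\}$ has finitely many components. Condition (b) allows singular measures and supports with uncountably many components.

### 3.3 Failure of Selection

**Theorem 2.** *Let $d\ge2$ and $\Gamma\ne X$. There are $f\in C_c^\infty(\operatorname{int}X\setminus\Gamma)$ with zero integral, and points $a,b\in X$, such that $u_p(a)-u_p(b)$ has no limit as $p\to\infty$. Moreover:*

*(a) for every $d\ge2$, one can take $S^+\cap S^-$ to lie in two line segments;*

*(b) for every $d\ge4$, one can take $S^+\cap S^-=\emptyset$.*

*If $\Gamma$ is a point and an admissible graph sequence is given, then in either case $f$ can be chosen so that $u_n(a)-u_n(b)$ also has no limit.*

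Together with Theorem 1(b), this gives the dimension threshold.

**Corollary.** *Fix scheme (P) with $\Gamma\ne X$, or scheme (E) with an admissible sequence. Its potentials converge for all $f$ with $S^+\cap S^-=\emptyset$ if and only if $d\le3$.*

## 4 Counterexamples

This section proves Theorem 2. The idea is that a chain of parallel dipoles creates a steep field along a curve. The regularization then treats the curve as an equipotential wire, although the transport problem does not require this. We connect a point alternately to two terminals of different potential, and each new wire overrides the earlier ones.

Absolute minimality and Kantorovich optimality are invariant under translations and dilations. In Sections 4.1–4.3 we may therefore assume that $\operatorname{int}X\setminus\Gamma$ contains the ball of radius $1000$ about the origin.

### 4.1 Building Blocks

A *block* is a smooth function $-\operatorname{div}(\psi\nabla h)$. Here $\psi\ge0$ is smooth, $\{\psi>0\}$ is connected, and the *body* $\operatorname{supp}\psi$ is compact in $\operatorname{int}X\setminus\Gamma$. The function $h$ is 1-Lipschitz, and is smooth with $|\nabla h|=1$ near the body.

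Fix an even smooth function $\chi$ that equals $1$ on $[0,\frac12]$, has $\chi'<0$ on $(\frac12,1)$, and vanishes on $[1,\infty)$. We use three kinds of blocks.

- **Bar.** Take a hyperplane $H$ and a unit vector $e$ not parallel to it. Put $h(x)=e\cdot x$ and $\psi(y+se)=\psi_0(y)\chi(s/\ell)$ for $y\in H$, where $\psi_0$ is a bump function. The body can be chosen to contain any polygonal path in $H$ and to lie arbitrarily close to it.
- **Pin.** This is a bar with $e\perp H$ whose *base* $\operatorname{supp}\psi_0$ is a ball in $H$. We call $\ell$ its half-height and take $h=z$, the signed distance to $H$.
- **Shell.** Put $h=|x-x_0|$ and $\psi=h^{1-d}\chi((h-R)/\tau)$, where $0<\tau<R$.

Each has integral zero, and its positive and negative parts have disjoint supports. A shell of inner radius $3\ell$ *hides* a concentric pin of half-height $\ell$ and base radius at most $\ell$.

Consider finitely many such blocks with disjoint bodies, divided into *old blocks* and *new pins*. The new pins share a hyperplane $H$ and a half-height $\ell$. Assume that each shell surrounds exactly one block, an old pin that it hides. The *pieces* are $\Gamma$ and the bodies of the old blocks that are not hidden.

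**Proposition 4.** *Let $0<\lambda<1$ and $\varrho=3\ell\sqrt{1-\lambda}/\lambda$. Suppose that the closed $\varrho$-neighborhood $N$ of the bodies of the new pins lies in $\operatorname{int}X$. Suppose also that a function $G$ on the pieces is constant on $\Gamma$, equals $h$ plus a constant on each other piece, and satisfies*

$$|G(x)-G(x')|<\lambda|x-x'|\quad\text{for }x,x'\text{ in different pieces},\tag{5}$$

$$|G(x)-z(x')|+2\varrho<\lambda|x-x'|\quad\text{for }x\text{ in a piece and }x'\text{ in a new pin}.\tag{6}$$

*Let $u$ be an absolutely minimal Kantorovich potential for any combination of all the blocks with positive coefficients. Then $u-h$ is constant on each body. Moreover, $u$ is constant on every connected set $C\subset H$ whose points are all at distance less than $\ell\log(1/\lambda)$ from the set of centers of the new pins.*

The proof is in Appendix D.

Each construction below adds finitely many blocks at stages $k=2,3,\dots$. It provides points $a,b$ and a number $\eta>0$ such that every absolutely minimal Kantorovich potential at stage $k$ satisfies

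$$u(a)-u(b)\le3\eta\quad(k\text{ even}),\qquad u(a)-u(b)\ge6\eta\quad(k\text{ odd}).\tag{7}$$

### 4.2 Supports Meeting in Two Segments, $d\ge2$

**Geometry.** Put $\lambda=e^{-6}$, $\delta=\lambda/32$ and $\eta=\delta/10$. Let $a=0$, $b=e_1$ and $c=e_d$. Define

$$C_k=[\eta,1-\eta]e_1+\tfrac\eta k e_d,\qquad g_k(x)=\delta\big(x_d-\tfrac\eta k\big)\qquad(k\text{ even}),$$

$$C_k=[\eta,1-\eta]e_d+\tfrac\eta k e_1,\qquad g_k(x)=-\delta\big(x_1-\tfrac\eta k\big)\qquad(k\text{ odd}).$$

Each $C_k$ has positive distance from the union of the others, and distance at least $\eta/3$ from $[b,c]$. Also, $g_k=0$ on $C_k$ and $g_k(c)-g_k(b)=\delta$.

Start with a bar that contains $[b,c]$, lies within $\lambda\eta/32$ of it, and has $e\cdot(c-b)=\delta$.

At stage $k$, first hide each pin of the preceding stage in a shell of thickness $\lambda\ell_{k-1}/8$. Then place new pins on the hyperplane $\{g_k=0\}$, with half-height and base radius $\ell_k$. Their centers divide $C_k$ into intervals of length $10\ell_k$ and include its endpoints. Take $\ell_k$ so small that $10\ell_k$ is less than the distance from $C_k$ to the other $C_j$, and that the $5\ell_k$-neighborhood of $C_k$ stays $\eta/4$ away from the bar.

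**Verification.** On the bar, let $G$ be the function $h+\text{const}$ that agrees with $g_k$ on $[b,c]$. There $|G-g_k|\le\lambda\eta/16$. On the shell around a pin of stage $j<k$ with center $x_0$, put
$$G(x)=g_k(x_0)+|x-x_0|-3\ell_j.$$
There $|G-g_k|\le4\ell_j\delta+\lambda\ell_j/8=\lambda\ell_j/4$. This shell is at least $\ell_j$ away from every other piece and from $C_k$.

Consequently $|G(x)-g_k(x)|\le\frac\lambda4|x-x'|$ whenever $x$ is in the bar or a shell, and $x'$ is in another piece or in $C_k$. Since $g_k$ is $\delta$-Lipschitz, Eq. 5 holds between these bodies. For the same reason, $|G(x)|\le(\frac\lambda4+\delta)|x-x'|$ for $x'\in C_k$.

Put $G=0$ on $\Gamma$. Since $|G|\le1$ and $\Gamma$ is more than $1/\lambda$ away, Eq. 5 holds for this piece too. As $\ell_k\to0$, the new pins approach $C_k$ and $\varrho\to0$. Hence Eq. 6 holds for small $\ell_k$.

Every point of $C_k$ is within $5\ell_k<\ell_k\log(1/\lambda)$ of a center. By Proposition 4, $u$ is constant on $C_k$ and $u(c)-u(b)=10\eta$. The Lipschitz bound gives $|u(a)-u(b)|\le3\eta$ for even $k$ and $|u(a)-u(c)|\le3\eta$ for odd $k$. This proves Eq. 7.

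The blocks accumulate only on the segments $[\eta,1-\eta]e_1$ and $[\eta,1-\eta]e_d$.

### 4.3 Disjoint Supports, $d\ge4$

**A Whitney Arc.** We use the following theorem of Whitney (1935): *there are an arc $E\subset\mathbb R^3$ and a $C^2$ function $F$ on $\mathbb R^3$ such that $\nabla F=0$ on $E$ and $F$ is not constant on $E$.* Taylor's formula gives $|F(y)-F(y')|\le M|y-y'|^2$ on $E$ for some $M$.

Write $x=(y,z)\in\mathbb R^{d-1}\times\mathbb R$ and $H=\{z=0\}$. Place a scaled copy of $E$ in $H$, within distance $\frac12$ of the origin. After passing to a subarc and normalizing $F$, its endpoints satisfy $F(b)=0$ and $F(c)=1$, with $0<F<1$ between them.

An interior point $a$ splits $E$ into arcs $C^0\ni b$ and $C^1\ni c$. Put $m_0=\max_{C^0}F<1$, $m_1=\min_{C^1}F>0$, and
$$\omega^0=\delta\,\frac{(F-m_0)_+}{1-m_0},\qquad \omega^1=-\delta\,\frac{(m_1-F)_+}{m_1}.$$
Then $\omega^j=0$ on $C^j$ and $\omega^j(c)-\omega^j(b)=\delta$. Fix $0<\delta<\min(\frac12,|b-c|)$ so small that
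$$|\omega^j(y)-\omega^j(y')|\le|y-y'|^2/200\quad\text{on }E,$$
and put $\eta=\delta/10$.

**Geometry.** Start with a bar that contains the polygonal path
$$(b,1+\eta),\ (b,2),\ (c,2),\ (c,1+\eta)$$
and lies within $\eta^2/20$ of it. Choose its direction $e$ horizontal, with $e\cdot(c-b)=\delta$. This direction is transverse to some hyperplane containing the path, because $\delta<|b-c|$.

All other blocks are pins on $H$ of half-height $1$, with bases in the unit ball. Number their centers $y_1,y_2,\dots$ across all stages. We will choose them so that $r_i=\operatorname{dist}(y_i,E)$ satisfies $0<r_{i+1}\le r_i/4$. Pin $i$ has base radius $r_i/4$. Let $\hat y_i\in E$ be a nearest point to $y_i$.

**Strict Lipschitz Inequalities.** At stage $k$, let $j\in\{0,1\}$ be the parity of $k$. Define

- $G=z+\omega^j(\hat y_i)$ on each old pin $i$;
- $G=1+\omega^j(b)+e\cdot(y-b)$ on the bar;
- $G=0$ on $\Gamma$;
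- $G=z+\omega^j(y)$ on the auxiliary sheet $E\times[-1,1]$.

Let $y$ lie in the base of pin $i$, and let $y'$ lie in the base of a later pin or in $E$. Comparing distances to $E$ gives $|y-y'|\ge7r_i/16$. The two associated points of $E$ are at distance at most $|y-y'|+25r_i/16\le5|y-y'|$. Their values of $\omega^j$ therefore differ by at most $|y-y'|^2/8$.

For $0\le s,D\le2$ we have $\sqrt{s^2+D^2}-s\ge D^2/5$. Hence $G$ is 1-Lipschitz on the union of the old pins and the sheet. The inequality is strict between different pins, and between a pin and the sheet.

Let $x'$ be in that union. If $x$ is on the vertical leg over $b$, then $G(x)=G(b,1)$ and $|x-x'|^2\ge|(b,1)-x'|^2+\eta^2$. Since $|x-x'|\le4$, it follows that
$$|x-x'|-|G(x)-G(x')|\ge\eta^2/8.$$
The same holds over $c$. On the top segment the margin is at least $1-\delta$. Passing from the path to the bar loses at most $\eta^2/10$, so the inequality stays strict. It is also strict for the distant piece $\Gamma$.

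**The New Pins.** There are only finitely many pieces, and $G=z$ on $C^j\times[-1,1]$. By compactness, for $\lambda$ close enough to $1$, Eqs. 5 and 6 hold for any new pins whose bases lie within $1-\lambda$ of $C^j$. Here we use that $\varrho\to0$ as $\lambda\to1$.

Fix such a $\lambda$ and choose a finite net of $C^j$ of mesh less than $\min(1-\lambda,\eta)$. Since $E$ is nowhere dense in $H$, we can move the net points off $E$, one after another, by amounts small enough to meet all the requirements above. These are the new centers.

As $1-\lambda<\log(1/\lambda)$, Proposition 4 shows that $u$ is constant on $C^j$. For even $k$ this gives $u(a)=u(b)$.

For odd $k$ it gives $u(a)=u(c)$. The bar yields $u(c,1)-u(b,1)\ge\delta-2\eta$. A pin of stage $2$ near $b$ yields $u(b,1)-u(b,0)\ge1-2\eta$. Finally, $u(c,1)-u(c,0)\le1$. Hence $u(c)-u(b)\ge\delta-4\eta=6\eta$, which proves Eq. 7.

All pins have their positive parts in $\{\frac12\le z\le1\}$ and their negative parts in $\{-1\le z\le-\frac12\}$. The bar is separated from both slabs. Thus the positive and negative supports stay disjoint after taking closures.

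### 4.4 Choice of the Masses

Scale either construction back to the given domain.

For fixed $p$, the map $f\mapsto u_p$ is continuous from total variation to the uniform norm. This follows from Morrey's inequality and the monotonicity estimate
$$2^{2-p}\|\nabla(u_p-\tilde u_p)\|_p^p\le\|f-\tilde f\|_{TV}\|u_p-\tilde u_p\|_\infty.$$
For fixed $n$, the map $f\mapsto u_n$ is also continuous, because the first term of Eq. 2 is strictly convex and superlinear modulo constants.

Let $F_k$ be the sum of the blocks added at stage $k$, with the bar included in $F_2$. We define $f_k=\sum_{j\le k}t_jF_j$ with $t_j>0$ inductively.

Given $f_k$, Proposition 2 and Eq. 7 provide $p_k\ge k$ at which $u_{p_k}(a)-u_{p_k}(b)$ is below $3.5\eta$ for even $k$ and above $5.5\eta$ for odd $k$. Choose $t_{k+1}$ so small that $\|t_{k+1}F_{k+1}\|_{C^k}\le2^{-k}$, and that adding this term changes the differences at $p_2,\dots,p_k$ by at most $2^{-k}\eta$.

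Then $f=\lim f_k$ is smooth and compactly supported. Its differences at $p_k$ are at most $4\eta$ for even $k$ and at least $5\eta$ for odd $k$. For a given graph sequence, choose indices $n_k\ge k$ alongside $p_k$ in the same way. The support properties were checked in Sections 4.2 and 4.3. This proves Theorem 2. $\square$

## 5 Conclusion and Future Work

Under either condition of Theorem 1, entropic flow transport on admissible graphs and the $p$-Laplace approximation select the same Kantorovich potential. Smoothness of the data does not guarantee selection for $d\ge2$. Separation of supply from demand guarantees it exactly for $d\le3$.

Our proofs give no rate of convergence. They also leave open graphs with unequal arc costs, where a uniform entropy coefficient may select a different potential.

## A Proof of Proposition 2

### A.1 Compactness and Optimality

**Scheme (P).** Test the equation with $u_p$. The inequalities of Morrey and Hölder give
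$$\|\nabla u_p\|_p^p=\int u_p\,df\le C\|\nabla u_p\|_p,$$
with $C$ independent of $p$. Thus $\limsup\|\nabla u_p\|_p\le1$. Uniformly convergent subsequences therefore exist, and their limits are 1-Lipschitz.

For any 1-Lipschitz $v$ vanishing on $\Gamma$, minimality gives $\int u_p\,df\ge\int v\,df-|X|/p$. So the limits are Kantorovich potentials.

**Scheme (E).** We drop the index from $r,\delta,\epsilon,V$. The net flow $P_{ij}-P_{ji}$ has the sign of $\varphi_i-\varphi_j$. For an arc with $\varphi_i>\varphi_j$, sum the balance equations over $\{k:\varphi_k\ge\varphi_i\}$. This gives $P_{ij}-P_{ji}\le\|f\|_{TV}$. Since $P_{ji}\le1$, every arc satisfies
$$|\varphi_i-\varphi_j|\le r+\epsilon\log(1+\|f\|_{TV})=(1+o(1))r.$$

Divide a segment into parts of length at most $r-2\delta$ and pass to nearest nodes. This yields
$$|u_n(x)-u_n(y)|\le(1+o(1))|x-y|+O(r).$$
The Arzelà–Ascoli argument gives uniformly convergent subsequences with 1-Lipschitz limits.

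For 1-Lipschitz $v$ and $0<\theta<1$, compare $\varphi$ with $\theta v$ in Eq. 2:
$$\int u_n\,df\ge\theta\int v\circ\Pi_n\,df-\epsilon|V|^2e^{-(1-\theta)r/\epsilon}.$$
The last term tends to zero by Eq. 3. Letting $\theta\to1$ proves optimality.

### A.2 Absolute Minimality

Work along a subsequence with limit $u$. Let $t$ be a free level of $w=u-g$, and let $\mu>\max_{\{w=t\}}Lg$. Choose $\tau>0$ such that $Z=\{|w-t|\le2\tau\}$ misses $S$ and $Lg<\mu$ on $Z$. It suffices to prove $Lu\le\mu$ on $Z'=\{|w-t|<\tau/2\}$.

Let $T$ be the projection of $\mathbb R$ onto $[t-\tau,t+\tau]$. If $\|\tilde w-w\|_\infty<\tau$, then $T(\tilde w)=t\pm\tau$ on $S\cap\{\pm(w-t)>0\}$. By freeness,

$$T(\tilde w)\text{ is constant on }\Gamma,\qquad\int T(\tilde w)\,df=0.\tag{8}$$

**Scheme (P).** For large $p$, Eq. 8 shows that $u_p-T(u_p-g)$, plus a suitable constant, is a competitor with the same linear term as $u_p$. Its gradient is $\nabla g$ on $Z_p=\{|u_p-g-t|<\tau\}$ and $\nabla u_p$ almost everywhere else. Since $Z'\subset Z_p\subset Z$ for large $p$,
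$$\|\nabla u_p\|_{L^p(Z')}\le\|\nabla g\|_{L^p(Z_p)}\le\mu|X|^{1/p}.$$
Weak lower semicontinuity in each $L^q$, followed by $q\to\infty$, gives $Lu\le\mu$ on $Z'$.

**Scheme (E).** Put $T_i=T(\varphi_i-g(x_i))$. For large $n$, flow balance and Eq. 8 give
$$\sum_{ij}P_{ij}(T_i-T_j)=0.$$
For large $n$, every arc with $T_i\ne T_j$ lies in $Z$ as a segment. If $T_i<T_j$, then $\varphi_i-\varphi_j<g(x_i)-g(x_j)\le\mu r$. The negative terms therefore have total size at most $Cr|V|^2e^{(\mu-1)r/\epsilon}$.

Fix $\mu'>\mu$. An arc with both ends in $Z'$ and $\varphi_i-\varphi_j\ge\mu'r$ would contribute at least $(\mu'-\mu)r\,e^{(\mu'-1)r/\epsilon}$. By Eq. 3, this is impossible for large $n$. Chaining along short segments gives $Lu\le\mu'$ on $Z'$. Let $\mu'\downarrow\mu$. $\square$

## B Proof of Proposition 3

### B.1 Comparison with Cones

Open sets and boundaries here are relative to $X$.

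**Lemma 1.** *Let $u$ be absolutely minimal, let $O$ be open and disjoint from $S$, and let $x_0\in X\setminus O$. Let $k(x)=k_0+A|x-x_0|$ with $A\ge0$. If $u\le k$ on $\partial O$, then $u\le k$ in $O$. The same holds for $-u$.*

*Proof.* Put $w=(u-k)_+$ in $O$ and $w=0$ elsewhere. This function is Lipschitz, and all its positive levels are free. Eq. 4 with $g=u-w$ gives $Lu\le A$ on $\{w>0\}$.

Suppose $w(x)>0$. Follow the segment from $x$ toward $x_0$ to the first point $x'$ where $w=0$. Then $u(x')=k(x')$, and
$$u(x)-u(x')\le A|x-x'|=k(x)-k(x').$$
This contradicts $w(x)>0$. $\square$

Write $M_ru(x)$ and $m_ru(x)$ for the maximum and minimum of $u$ on $B_r(x)$. Convexity of $X$ gives $M_rM_r=M_{2r}$ and $m_rm_r=m_{2r}$. If $B_{2r}(x)$ misses $S$, then Lemma 1 on the punctured open ball gives, at $x$,

$$M_ru-u\le M_{2r}u-M_ru,\qquad u-m_ru\le m_ru-m_{2r}u.\tag{9}$$

### B.2 The Largest Slope Occurs on Every Level

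Suppose, for a contradiction, that $\Lambda:=\sup_Z\max(Lu,Lg)>\lambda$. Fix $t\in I$. We first prove that

$$\max_{\{w=t\}}\max(Lu,Lg)=\Lambda.\tag{10}$$

Fix $\mu\in(\lambda,\Lambda)$. There is a point $x_0\in Z\cap\operatorname{int}X$ where $u$ and $g$ are differentiable and one of their gradients has norm greater than $\mu$. We seek a point on $\{w=t\}$ where $\max(Lu,Lg)\ge\mu$. If $w(x_0)=t$, we have one. Otherwise, after changing the signs of all functions and data if necessary, assume $w(x_0)>t$.

Choose a compact interval $J\subset I$ containing $[t,w(x_0)]$ in its interior. For small $r$, define
$$\bar g=M_rg,\quad \underline u=m_ru,\quad W=\underline u-\bar g,\quad \alpha=M_r\bar g-\bar g,\quad\beta=\underline u-m_r\underline u.$$
These functions are continuous, and $W=w+O(r)$.

If $r$ is small and $w(x)\in J$, then $B_{2r}(x)$ lies in $Z$, so it misses $S\cup S'$. If this ball meets $N$, it is also a ball of $X'$ and $g=v$ on it, so Eq. 9 applies to $g$. If it misses $N$, then $g$ is $\lambda$-Lipschitz on it.

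For $y\in B_r(x)$ we have $\bar g(y)\ge g(x)$ and $\underline u(y)\le u(x)$. In both cases, therefore,

$$\bar g(x)-\bar g(y)\le\max(\alpha(x),\lambda r),\qquad \underline u(y)-\underline u(x)\le\beta(x).\tag{11}$$

Consider the compact set
$$K=\{x:\ \max(\alpha(x),\beta(x))\ge\mu r,\ \ t\le W(x)\le W(x_0)\}.$$
For small $r$, it contains $x_0$, and $w$ takes values in $J$ on its $r$-neighborhood. Choose $x\in K$ that minimizes $W$ and, among the minimizers, maximizes $\bar g$.

*Case 1: $\alpha(x)\ge\beta(x)$.* Choose $y\in B_r(x)$ with $\bar g(y)=\bar g(x)+\alpha(x)$. Eq. 11 gives $W(y)\le W(x)$. Since $\alpha(x)>\lambda r$, Eq. 11 with $x$ and $y$ exchanged gives $\alpha(y)\ge\alpha(x)$. Also, $\bar g(y)>\bar g(x)$.

*Case 2: $\beta(x)>\alpha(x)$.* Choose $y\in B_r(x)$ with $\underline u(y)=\underline u(x)-\beta(x)$. Since $\beta(x)>\lambda r$, Eq. 11 gives $W(y)<W(x)$. With $x$ and $y$ exchanged, it gives $\beta(y)\ge\beta(x)$.

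In either case, the choice of $x$ forces $y\notin K$. The only condition that can fail is $W(y)\ge t$. Thus $W(y)<t\le W(x)$, and so $w(x)=t+O(r)$.

Since $\max(\alpha(x),\beta(x))\ge\mu r$, some point of $B_{2r}(x)$ has $\max(Lu,Lg)\ge\mu$. Let $r\to0$ and then $\mu\uparrow\Lambda$. Compactness and upper semicontinuity give Eq. 10.

### B.3 Lowering That Slope

Apply Eq. 4 to $u$ with the competitor $(1-\rho)g$, for small $\rho>0$. The difference is $w+\rho g$. Every level of it that meets $\{w=t\}$ is free and lies in $Z$. Hence
$$Lu\le(1-\rho)\Lambda\quad\text{on }\{w=t\}.$$

Extend $w$ to a Lipschitz function on $X'$. Apply Eq. 4 to $v$ with the competitor $v+\theta w$, for small $\theta>0$, on the level set $\{w=t\}$.

- Near points of $N$, the competitor equals $(1-\theta)g+\theta u$. On the level set its slope there is at most $(1-\theta\rho)\Lambda$.
- Outside $N$, its slope is at most $\lambda+\theta\operatorname{Lip}(w)<\Lambda$.

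Therefore $Lv<\Lambda$ on this level set. We have $Lg=Lv$ on $N$ and $Lg<\lambda$ on $Z\setminus N$. So both $Lu$ and $Lg$ are below $\Lambda$ on $\{w=t\}\cap X$, contradicting Eq. 10. $\square$

## C Proof of Theorem 1

### C.1 The Range of the Difference

Let $u,v$ be absolutely minimal Kantorovich potentials, and put $w=u-v$. Consider the pseudometric
$$d_\Gamma(x,y)=\min\{|x-y|,\ \operatorname{dist}(x,\Gamma)+\operatorname{dist}(y,\Gamma)\}.$$
Its 1-Lipschitz functions are exactly the Euclidean 1-Lipschitz functions that are constant on $\Gamma$. Kantorovich–Rubinstein duality gives a coupling $\pi$ of $f^+$ and $f^-$ with
$$u(x)-u(y)=v(x)-v(y)=d_\Gamma(x,y)\quad\text{on }\operatorname{supp}\pi.$$
In particular, $w(x)=w(y)$ there, so $f(\{w>t\})=0$ for every $t$. Since $w=0$ on $\Gamma$, every $t\notin w(S)$ is free.

If $w(S)\ne w(X)$, then $w(X)\setminus w(S)$ contains an open interval $I$. The basic case of Proposition 3 makes $w$ locally constant on $w^{-1}(I)$. This is impossible along a segment on which $w$ crosses $I$. Hence $w(S)=w(X)$.

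It remains to show that $w(S)$ is Lebesgue null under (a) or (b). The interval $w(X)$ is then $\{0\}$, and Proposition 2 gives existence and convergence.

Call a nondegenerate segment $[x,y]$ a *common ray* if $u(x)-u(y)=v(x)-v(y)=|x-y|$. Both functions are affine on it, and $w$ is constant on it. Every pair $(x,y)\in\operatorname{supp}\pi$ falls under one of three cases:

1. $x=y\in S^+\cap S^-$.
2. $[x,y]$ is a common ray.
3. $d_\Gamma(x,y)=\operatorname{dist}(x,\Gamma)+\operatorname{dist}(y,\Gamma)$. Then $u(x)=v(x)=\operatorname{dist}(x,\Gamma)$, so $w(x)=w(y)=0$.

### C.2 Condition (a)

Since $f^+\perp f^-$, the diagonal has $\pi$-measure zero. Thus $|f|$-almost every point is an endpoint of a common ray or a zero of $w$.

At an endpoint in $\operatorname{int}X$ where $u$ and $v$ are differentiable, both gradients equal the unit direction of the ray. Also, $\nabla w=0$ almost everywhere on $\{w=0\}$. Hence $\nabla w=0$ almost everywhere in each of the given open sets, and $w$ is constant on each closure.

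The rest of $S$ consists of $\Gamma$ and an $\mathcal H^1$-null set. As $w$ is Lipschitz, $w(S)$ is null.

### C.3 Condition (b)

We need the planar case of Ferry's lemma, and include its proof.

**Lemma 2** (Ferry, 1976). *If $E\subset\mathbb R^2$ is compact and $|w(x)-w(y)|\le C|x-y|^2$ on $E$, then $w(E)$ is null.*

*Proof.* Covering by discs shows that null subsets of $E$ have null images.

Fix an integer $m$. If $x$ is a density point of $E$ and $r$ is small, every disc of radius $r/m$ centered within $r$ of $x$ meets $E$. So any $y\in E$ within $r$ of $x$ can be reached from $x$ in $m$ steps through $E$, each of length at most $3r/m$. Thus $|w(y)-w(x)|\le9Cr^2/m$.

By Vitali's theorem, disjoint discs of this kind with $r\le1$ cover $E$ up to a null set. Their total area is bounded independently of $m$. Hence $|w(E)|=O(1/m)$. $\square$

Every point of $S^+\cup S^-$ belongs to a pair in $\operatorname{supp}\pi$. Cases 1 and 3 contribute a null set of values of $w$. It remains to treat the common rays.

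Let $R_\ell$ be the compact set of midpoints of common rays of length $2\ell$. Take $x\in R_\ell$, and let $e$ be the direction in which $u$ increases along its ray. The Lipschitz inequalities at $x\pm\ell e$ give
$$|u(y)-u(x)-e\cdot(y-x)|\le\frac{|y-x|^2}{2\ell}\qquad(y\in X).$$
The same holds for $v$ with the same $e$. Therefore $|w(y)-w(x)|\le|y-x|^2/\ell$.

Every common ray meets one of the countably many sets $R_{1/m}\cap\{x_i=q\}$, with $m\in\mathbb N$, $1\le i\le d$ and $q\in\mathbb Q$. Since $d\le3$, each of these embeds isometrically in $\mathbb R^2$, and Lemma 2 shows that its image is null. As $w$ is constant on each ray, $w(S)$ is null. $\square$

## D Proof of Proposition 4

### D.1 Rigidity of the Blocks

For a block $F=-\operatorname{div}(\psi\nabla h)$ and a 1-Lipschitz function $u$,
$$\int uF=\int\psi\,\nabla u\cdot\nabla h\le\int\psi.$$
Equality holds exactly when $u-h$ is constant on the body. So if one 1-Lipschitz function vanishing on $\Gamma$ attains equality for all blocks, then every Kantorovich potential does.

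By Eqs. 5 and 6, the function equal to $G$ on the pieces and to $z$ on the new pins is 1-Lipschitz. Extend it to $X$ with the same Lipschitz constant.

On the inner sphere of each shell it has a constant value $c$. Every point of the hidden pin is at distance at least $|h|$ from this sphere. We can therefore redefine the function inside the sphere, keeping it 1-Lipschitz, so that it equals $c+h$ on that pin. Subtracting the value on $\Gamma$ gives the required function. This proves the first assertion.

### D.2 The Field of the New Pins

Use coordinates $(y,z)$ with $H=\{z=0\}$. Let $f'$ be the sum of the new pins, and put $S'=\operatorname{supp}f'$. Let $\Gamma'$ be one point of $S'$. Let $X'$ be a ball centered on $H$ that contains the $2\ell$-neighborhood of $X$.

**Lemma 3.** *There is a 1-Lipschitz function $v$, absolutely minimal for $(X',\Gamma',f')$, such that:*

*(i) $v=z$ on the new pins and $v=0$ on $H$;*

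*(ii) $Lv<\lambda$ outside $N$;*

*(iii) $Lv(y,0)\ge e^{-|y-y_0|/\ell}$ for every $(y,0)\in X$ and every center $y_0$ of a new pin.*

*Proof.* (i) The function $f'$ is odd in $z$. By uniqueness, the solutions of (P) are odd up to additive constants. Proposition 2 therefore provides an odd, absolutely minimal $v$ that is a Kantorovich potential up to a constant. The function $z$ attains equality for every new pin, so $v-z$ is constant on each of them. By oddness, these constants are zero.

(ii) For $x\notin S'$, put
$$A(x)=\max_{a\in S'}\frac{v(a)-v(x)}{|a-x|}.$$
Lemma 1 with slope zero gives $A(x)\ge0$. A second application gives $v\le v(x)+A(x)|\cdot-x|$. Thus $|\nabla v|\le A$ almost everywhere outside $S'$, and continuity of $A$ gives $Lv\le A$ there. The same argument applies to $-v$.

Consequently, if $x\notin S'$ and $Lv(x)\ge\lambda$, there are $a,b\in S'$ with
$$\lambda(|x-a|+|x-b|)\le D:=z(a)-z(b)\le2\ell.$$
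The nonnegative numbers
$$|x-a|-(z(a)-z(x))\quad\text{and}\quad|x-b|-(z(x)-z(b))$$
then sum to at most $\sigma=D(1-\lambda)/\lambda$. So the squared horizontal distance from $x$ to $a$ is at most $2\sigma D/\lambda$, and $z(x)$ is within $\sigma/2$ of $[z(b),z(a)]$. The squared distance from $x$ to the pin containing $a$ is therefore at most
$$2\sigma D/\lambda+\sigma^2/4\le9\ell^2(1-\lambda)/\lambda^2=\varrho^2.$$
Hence $x\in N$.

(iii) Lemma 1 with slope zero gives $v\ge0$ on $\{z\ge0\}$. Put $m(y)=v(y,\ell)/\ell\in[0,1]$. In the ball of radius $\ell$ about $(y,\ell)$, we claim that
$$v(x)\ge m(y)\big(\ell-|x-(y,\ell)|\big).$$
This holds at the center and on the sphere. It also holds on $S'$, where $v=z$. Lemma 1 gives it on the rest of the ball.

Approaching $(y,0)$ vertically yields $Lv(y,0)\ge m(y)$. Moving horizontally yields $m(y')\ge m(y)(1-|y-y'|/\ell)$ for $|y-y'|\le\ell$. Iterate this along finer and finer subdivisions of $[y_0,y]$. Since $m(y_0)=1$, we obtain $m(y)\ge e^{-|y-y_0|/\ell}$. $\square$

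### D.3 The Curve Is an Equipotential

By Lemma 3, we have $v=0$ and $Lv>\lambda$ on $C$, so $C\subset N$. Since $v$ is 1-Lipschitz and equals $z$ on the new pins, Eq. 6 gives

$$|G(x)-v(x')|<\lambda|x-x'|\quad\text{for }x\text{ in a piece and }x'\in N.\tag{12}$$

In particular, $N$ misses the pieces. It also misses the balls enclosed by the shells, because the new pins lie outside them. By compactness, Eqs. 5 and 12 remain strict with some $\lambda'\in(0,\lambda)$ in place of $\lambda$.

By D.1, $u-G$ equals a constant $c_K$ on each piece $K$, and $u-v$ is constant on each new pin. Suppose that $u$ is not constant on the connected set $C$. Then there is $x_0\in C$ such that $t=u(x_0)$ differs from all these finitely many constants.

Let $A$ be the union of the pieces with $c_K>t$, and let $B$ be the union of those with $c_K<t$. Define
$$g_+(x)=\min_{a\in A}\big(G(a)+\lambda'|x-a|\big),\qquad g_-(x)=\max_{b\in B}\big(G(b)-\lambda'|x-b|\big),$$
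with the values $+\infty$ and $-\infty$ for empty sets. Eq. 5 gives $g_-\le g_+$. Put
$$g=\max(g_-,\min(v,g_+)),\qquad w=u-g.$$

By Eq. 12, $g=v$ near $N$. Outside $N$, we have $Lg\le\max(Lv,\lambda')<\lambda$. On a piece $K\subset A$, we have $g\le G$, so $w\ge c_K>t$. On a piece $K\subset B$, we have $w\le c_K<t$.

It remains to deal with the hidden pins. Inside a shell $K\subset A$, replace $w$ by $\max(w,c_K)$. Inside a shell $K\subset B$, replace it by $\min(w,c_K)$. These changes leave $w$ unchanged on the shells, so it stays Lipschitz. Redefine $g=u-w$. For a small open interval $I\ni t$, the set $w^{-1}(I)$ misses the modified balls.

Now $\Gamma$ and each body lie entirely on one side of $I$, and every block has integral zero. The levels in $I$ are therefore free for both $f$ and $f'$. Since $w(x_0)=t$, Proposition 3 gives $Lg(x_0)\le\lambda$. But $Lg(x_0)=Lv(x_0)>\lambda$, a contradiction. $\square$
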